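# Data Skeletonization via Reeb Graphs when Arcs Are Short

Claude

*Autonomous unpublished manuscript*

## Abstract

A Reeb graph summarizes filamentary data by a graph, together with a map from the data to that graph. Ge, Safa, Belkin and Wang proved that, for a complex homotopy equivalent to a hidden metric graph $G$, this summary keeps every loop if the metric error $\varepsilon$ is below a quarter of the shortest arc of $G$. We replace the shortest arc by a quantity $\tau(G)$ that is never smaller and can be arbitrarily larger. Given a finite sample with known additive error bound $\varepsilon<\tau(G)/106$, we compute in polynomial time a set of base points. The Reeb graph of the distance to this set is homotopy equivalent to $G$, and its fibers have diameter $O(\varepsilon)$. In particular, girth $C\varepsilon\log(2\beta)$ suffices for graphs with $\beta$ independent loops, and girth $C\varepsilon$ suffices for planar graphs, where $C$ is an absolute constant. On Rips complexes of the sample these conditions have the optimal order. For every $G$, error above $6\tau(G)$ can defeat all base sets. For some $G$, girth of order $\varepsilon\log\beta$ is insufficient for every piecewise-linear function.

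## 1 Introduction

Many data sets concentrate near a graph. A useful skeleton of such data should have the loops of that graph. It should also assign each data point a position, without giving distant points the same position. The algorithm of Ge, Safa, Belkin and Wang [8] builds a complex $K$ on the data and returns the Reeb graph of the geodesic distance to one base point.

Their Theorem 3.1 assumes a homotopy equivalence from $K$ to a metric graph $G$ that changes distances by at most $\varepsilon$. It concludes that the loops of the Reeb graph correspond bijectively to those of $G$ if $\varepsilon<l/4$, where $l$ is the length of the shortest arc. In this paper we ask what should take the place of $l$.

**Motivation.** The shortest arc is a fragile quantity. If a four-way crossing is perturbed into two nearby three-way junctions, then $l$ becomes tiny although no loop has become small. One would prefer a condition on the *girth* $g$, the length of the shortest cycle. With one base point, however, a long cycle of short arcs can lie at almost constant height, and the Reeb graph can then collapse it. The function itself has to be chosen more carefully.

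**New work.** Define

$$\tau(G)=\min_H\ (\text{length of the longest arc of }H),$$

where $H$ ranges over the nonempty subgraphs of $G$ without leaves, and arcs run between the branch points of $H$ itself. Let $\beta$ be the first Betti number of $G$. Our results are the following.

(1) From a sample with known error bound $\varepsilon<\tau(G)/106$, we compute in polynomial time a base *set* whose distance function has a Reeb graph homotopy equivalent to $G$, with fibers of diameter $O(\varepsilon)$ (Theorem 3.1). No homotopy equivalence is assumed, and only distances of order $\varepsilon$ need to be accurate. Theorem 3.2 gives the corresponding statement under the hypotheses of [8].

(2) The condition on $\tau$ holds whenever $g>212\,\varepsilon\log_2(2\beta)$, and for planar graphs whenever $g>530\,\varepsilon$. Arcs may be arbitrarily short.

(3) We prove matching lower bounds for Reeb graphs on Rips complexes of the sample (Theorem 4.1). For every individual graph $G$, the largest error that base sets can always tolerate lies between $\tau(G)/106$ and $6\tau(G)$. A single base point can fail on planar graphs of girth $\varepsilon\beta/4$. The logarithm in (2) is necessary even if all piecewise-linear functions are allowed.

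Our constant 106 is worse than the constant 4 of [8], so the gain is in the parameter. Section 3.1 explains how to obtain both guarantees at once.

**Related work.** The theorem of [8] builds on the description of the homology of Reeb graphs by Dey and Wang [6]. Aanjaneya et al. [1] recover $G$ up to homeomorphism when all arcs are long, and we use their sampling model. Chazal, Huang and Sun [3, 4] study Reeb-type graphs with one base point. Their bound on fiber diameters [4, Theorem 3.9] is $O(\varepsilon)$ when all arcs are long, and grows linearly with the number of short arcs. Mémoli, Okutan and Wang [15] prove Gromov–Hausdorff bounds with a factor linear in the Betti number.

Under the weaker condition $g\ge C\varepsilon$, it is known that Rips complexes determine $\beta$ [4, Lemma 6.1] and have the homotopy type of $G$ (Majhi [14], Komendarczyk [10]). Kurlin [11] extracts a subgraph that carries the first homology. These results do not provide a quotient of the data onto a graph with small fibers, which is our concern.

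Three of our ingredients come from elsewhere. The number $\tau$ is a metric form of *path degeneracy*, whose relation to girth is well studied [7, 12]. Breadth-first layers of tree-like graphs were analyzed by Chepoi and Dragan [5], and coloring layers alternately is the usual proof that trees have asymptotic dimension one. Absorbing well-separated balls into such a coloring follows the union argument of Bell and Dranishnikov [2]. The main new step is a homological test that finds suitable balls from the noisy sample alone.

## 2 Reeb Graphs and Metric Graphs

A *contour* of a continuous function $f:K\to\mathbb R$ is a connected component of a level set. Collapsing every contour to a point gives the *Reeb graph* $R$ and the quotient map $\Phi:K\to R$. A *PL function* on a finite simplicial complex is one that is affine on each simplex. Its Reeb graph is a finite graph, depends only on the 2-skeleton, and can be computed in polynomial time [9].

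**Metric graphs.** Throughout, $G$ is a finite connected metric graph with at least one cycle. A *cycle* is an embedded circle. A *node* is a point of degree other than two. An *arc* is the closure of a component of the complement of the nodes, so a circle without nodes is a single arc. A closed ball of radius less than $g/2$ is a tree, since it lifts homeomorphically to the universal cover.

We write $\tau=\tau(G)$. The next estimates are metric versions of standard facts about path degeneracy.

**Proposition 2.1** *We have $l\le\tau\le g$ and $\tau\ge g/(2\log_2(2\beta))$. If $G$ is planar, then $\tau\ge g/5$. If every cycle contains an arc of $G$ of length at least $t$, then $\tau\ge t$.*

*Proof.* A leafless subgraph $H$ contains a cycle, and each arc of $G$ in $H$ lies in an arc of $H$. This proves the last assertion, and with it $l\le\tau$. Taking $H$ to be a shortest cycle gives $\tau\le g$.

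Now let $H$ be a connected subgraph attaining $\tau$. If it is a cycle, then $\tau\ge g$. Otherwise it has $n$ nodes and $m\ge3n/2$ arcs. Since $m-n+1\le\beta$, we get $n\le2\beta-2$. Put $j=\lceil\log_2\beta\rceil$. If all cycles of $H$ had more than $2j$ arcs, at least $3\cdot2^j-2>n$ nodes would lie within $j$ arcs of a given node. Hence $g\le2j\tau$.

If $H$ is planar, Euler's formula gives at least $m/3+2$ faces. Some face then has at most five sides, so $g\le5\tau$. ∎

**When loops survive.** The following is a fundamental-group version of the criterion in [6].

**Lemma 2.2** *Let $K$ be a finite connected complex, and let $f$ be a continuous function whose Reeb graph $R$ is a finite graph. Then $\Phi_*:\pi_1(K)\to\pi_1(R)$ is onto. It is an isomorphism if some $\pi_1$-injective map $h:K\to G$ sends each contour into a ball of radius less than $g/2$.*

*Proof.* Triangulate $R$, and let $W_v$ be the preimage of the open star of a vertex $v$. Since $\Phi$ is a quotient map with connected fibers, preimages of connected open sets are connected and open, hence path connected. So the sets $W_v$ and their nonempty pairwise intersections are path connected. There are no triple intersections, and the nerve of this cover is $R$. By van Kampen's theorem, $\Phi_*$ is onto, and its kernel is normally generated by the loops that lie in a single $W_v$.

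Suppose $h$ is given. Enlarging the balls slightly, we see that $h$ maps a neighborhood of each contour into a tree. The map $\Phi$ is closed and $R$ is compact. So for a fine enough triangulation, each $h(W_v)$ lies in a tree. Every loop in $W_v$ is then null-homotopic in $K$. ∎

**The discrete setting.** A finite metric space $(P,d)$ is an *$\varepsilon$-sample* of $G$ if there is a relation $\sim$ between $P$ and $G$, giving every point of either space at least one partner, such that

$$|d(p,p')-d_G(y,y')|\le\varepsilon$$

whenever $p\sim y$, $p'\sim y'$ and $\min\{d(p,p'),d_G(y,y')\}\le52\varepsilon$. This holds, for example, if the Gromov–Hausdorff distance between $P$ and $G$ is less than $\varepsilon/2$.

The simplices of the Rips complex $\mathrm{Rips}_r(P)$ are the subsets of diameter at most $r$. Its 1-skeleton, with edge lengths given by $d$, is the *proximity graph*. We write $K[U]$ for the subcomplex of $K$ spanned by $U\subseteq P$, and $N(s,a)=\{p\in P:d(p,s)\le a\}$.

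## 3 Method

### 3.1 Basic algorithm

The input consists of $(P,d)$ and $\varepsilon>0$.

**Step 1: Build the complex.** Let $K=\mathrm{Rips}_{3\varepsilon}(P)$. Only its 2-skeleton is stored. For $U\subseteq P$, put

$$\rho(U)=\operatorname{rank}\big(H_1(K[U];\mathbb Z_2)\to H_1(K;\mathbb Z_2)\big).$$

**Step 2: Cut the loops.** Start with $S=\emptyset$ and $U=P$. As long as some $s\in P$ satisfies

$$\rho\big(U\setminus N(s,52\varepsilon)\big)=\rho\big(U\setminus N(s,3\varepsilon)\big)<\rho(U),\tag{1}$$

choose any such $s$, add it to $S$, and replace $U$ by $U\setminus N(s,3\varepsilon)$.

Condition (1) asks for a small ball that cuts some loop, while the much larger concentric ball cuts nothing more. The remaining loops are then far from $s$, and so are all later cuts.

**Step 3: Choose the base set.** Let $Q=P\setminus\bigcup_{s\in S}N(s,7\varepsilon)$. Choose a root in each component of $K[Q]$. The *depth* of a point of $Q$ is the least number of edges in a path in $K[Q]$ from that point to its root. Let $B$ consist of $P\setminus Q$ and all points of even depth.

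**Step 4: Compute the Reeb graph.** Let $f$ be the PL function on $K$ whose value at a vertex is its shortest-path distance to $B$ in the proximity graph. Return its Reeb graph $R$ and the map $\Phi$.

**Time complexity.** Each iteration of Step 2 lowers $\rho(U)$, which starts at no more than $|P|^2$. An iteration requires $O(|P|)$ rank computations over $\mathbb Z_2$, on complexes with $O(|P|^3)$ stored simplices. The remaining work consists of graph searches and one Reeb graph computation. The total time is polynomial in $|P|$.

**Theoretical guarantees.** Our main result is the following.

**Theorem 3.1** *Let $P$ be an $\varepsilon$-sample of $G$ with $\varepsilon<\tau(G)/106$. There is a continuous map $h:K\to G$, sending each sample point to one of its partners, such that both $h$ and $\Phi:K\to R$ induce isomorphisms of fundamental groups. Hence $h$ is homotopic to $\psi\circ\Phi$ for a homotopy equivalence $\psi:R\to G$. Moreover, every fiber of $\Phi$ lies in $K[N(s,34\varepsilon)]$ for some $s\in P$.*

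By Proposition 2.1, the hypothesis on $\varepsilon$ holds if $g>212\,\varepsilon\log_2(2\beta)$, or if $G$ is planar and $g>530\,\varepsilon$. The construction also applies to the complexes considered in [8].

**Theorem 3.2** *Let $X$ be a finite complex with a geodesic metric inducing its topology. Let $h:X\to G$ be a homotopy equivalence with $|d_X(x,x')-d_G(h(x),h(x'))|\le\varepsilon<\tau(G)/106$ for all $x,x'$. Choose $\eta>0$ with $\delta=\varepsilon+2\eta<\tau(G)/106$, and a finite set $P\subset X$ such that every point of $X$ is within $\eta$ of $P$. Let $B$ be the output of Steps 1–3 on $(P,d_X)$ with parameter $\delta$.*

*If the Reeb graph of $d_X(\cdot,B)$ on $X$ is a finite graph, then the quotient map is an isomorphism on $\pi_1$. The Reeb graph is thus homotopy equivalent to $G$. Its fibers have diameter at most $63\delta$.*

*If $P$ is the vertex set of $X$ and all simplices have diameter at most $\eta$, the same conclusions hold for the PL function given by edge-path distance to $B$.*

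In this setting one can first try a single base point, keep the result if it has $\beta_1(X)$ loops, and otherwise use $B$. Together with [8], and for small enough $\eta$, this recovers the loops whenever $\varepsilon<\max\{l/4,\ \tau/106\}$.

### 3.2 Locating Loops from the Sample

Until Theorem 3.1 is proved, we assume its hypotheses and rescale so that $\varepsilon=1$. Thus $g\ge\tau>106$. We use the sampling condition in the following form: if one of two corresponding distances is at most $a\le52$, then the other is at most $a+1$. Fix a partner $\bar p\in G$ for every $p\in P$.

For an edge $pq$ of $K$, let $\gamma_{pq}$ be the shortest path from $\bar p$ to $\bar q$. Its length is at most 4. For a simplex $\sigma$, let $T_\sigma$ be the union of the points $\bar p$ and paths $\gamma_{pq}$ with $p,q\in\sigma$. This set is connected and lies within distance 6 of each such $\bar p$, so it is a tree.

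Define $h(p)=\bar p$, and map the edge $pq$ along $\gamma_{pq}$. Since trees are contractible, $h$ extends over the higher simplices with $h(\sigma)\subseteq T_\sigma$.

In the other direction, triangulate $G$ by segments of length at most 1, including all points $\bar p$ and all midpoints of the paths $\gamma_{pq}$ among the vertices. Choose a partner $\lambda(y)\in P$ for each vertex $y$. Adjacent vertices have images at distance at most 2, so we obtain a simplicial map $\lambda:G\to K$.

The next lemma is of a known type [10, 14]. We prove it because we need these particular maps.

**Lemma 3.3** *The complex $K$ is connected, $h\lambda$ is homotopic to the identity, and $h$ is an isomorphism on $\pi_1$.*

*Proof.* For each vertex $y$ of $G$, both $y$ and $h\lambda(y)$ are partners of $\lambda(y)$. They are therefore joined by a path of length at most 1. A segment of $G$, its image under $h\lambda$, and the two joining paths form a loop of length at most $7<g$. This loop is null-homotopic, so $h\lambda\simeq\mathrm{id}$.

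Each $p\in P$ is equal or adjacent to $\lambda(\bar p)$, so $K$ is connected. Consider an edge $pq$. For each vertex $y$ on the first half of $\gamma_{pq}$ we have $d(p,\lambda(y))\le3$. On the second half we have $d(q,\lambda(y))\le3$. Both inequalities hold at the midpoint $y_0$.

Hence the loop formed by $pq$, the path $\lambda(\gamma_{pq})$, and the edges $p\lambda(\bar p)$ and $q\lambda(\bar q)$ is filled by a fan at $p$, a fan at $q$, and the triangle $pq\lambda(y_0)$. So on the 1-skeleton, $\lambda h$ is homotopic in $K$ to the inclusion. It follows that $h_*$ is injective as well as surjective. ∎

We identify each class in $H_1(G;\mathbb Z_2)$ with its support, which is an edge-disjoint union of cycles. Let $Z(U)\subseteq H_1(G;\mathbb Z_2)$ be the image of $H_1(K[U];\mathbb Z_2)$ under $h$. The space $Z(U)$ is monotone in $U$, and $\dim Z(U)=\rho(U)$ by Lemma 3.3.

**Lemma 3.4** *Let $U=P\setminus\bigcup_jN(s_j,a_j)$ with $3\le a_j\le52$, and let $y_j$ be any partner of $s_j$.*

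*(i) A cycle at distance greater than $a_j+1$ from every $y_j$ belongs to $Z(U)$.*

*(ii) The image under $h$ of the 1-skeleton of $K[U]$ is at distance greater than $a_j-3$ from every $y_j$. So is the support of every element of $Z(U)$.*

*Proof.* For a cycle $C$ as in (i), the sampling condition gives $\lambda(C)\subseteq K[U]$, and $h_*\lambda_*[C]=[C]$.

For (ii), each $p\in U$ satisfies $d_G(\bar p,y_j)>a_j-1$, and each point of $\gamma_{pq}$ is within 2 of $\bar p$ or $\bar q$. ∎

### 3.3 Cutting the Loops

The following lemma supplies the places to cut. Distances are measured in $G$, including paths that leave $H$.

**Lemma 3.5** *Let $H$ be a nonempty union of cycles of $G$, and let $0<t<\tau/2$. There is a point $y\in H$ such that every cycle of $H$ that comes within distance $t$ of $y$ passes through $y$.*

*Proof.* Form $H'$ by adding to $H$ all simple paths of length at most $t$ that meet $H$ exactly in their two endpoints. This is a leafless subgraph, so it has an arc $e$ of length at least $\tau>2t$.

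The endpoints of the added paths are nodes of $H'$. Hence an arc of $H'$ not contained in $H$ lies within one added path, and has length at most $t$. Therefore $e\subseteq H$. Let $y$ be the midpoint of $e$, or any point of $e$ if it is a circle without nodes.

Suppose $z\in H$ and $d_G(y,z)\le t$. A shortest path from $y$ to $z$ lies in $H'$, because each of its excursions from $H$ is an added path. It is too short to reach an end of $e$. Thus $z$ is in the interior of $e$, and any cycle of $H$ through $z$ contains all of $e$. ∎

**Lemma 3.6** *When Step 2 ends, distinct points of $S$ are at distance greater than 44, and every cycle of $G$ comes within distance 4 of some $\bar s$ with $s\in S$.*

*Proof.* At any stage, call a cycle *free* if its distance from $\bar s$ exceeds 4 for every $s$ currently in $S$. We first show:

(∗) The space $Z(U)$ is spanned by the free cycles, and its elements are supported at distance greater than 49 from every $\bar s$ with $s\in S$.

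Free cycles belong to $Z(U)$ by Lemma 3.4(i). Conversely, let $U'$ be the current set just before a point $s$ was selected. The spaces $Z(U'\setminus N(s,52))$ and $Z(U'\setminus N(s,3))$ are nested, and by (1) they have equal dimension. They are therefore equal. At all later times,

$$Z(U)\subseteq Z(U'\setminus N(s,3))=Z(U'\setminus N(s,52))\subseteq Z(P\setminus N(s,52)).$$

Lemma 3.4(ii) gives the bound 49. In particular, all cycles in the support of an element of $Z(U)$ are free. This proves (∗).

*Separation.* Suppose $s'$ is selected next. Since the rank drops, some free cycle is not in $Z(U\setminus N(s',3))$. By Lemma 3.4(i), this cycle comes within 4 of $\bar s'$. By (∗), $d_G(\bar s,\bar s')>45$ for every earlier $s$. Hence $d(s,s')>44$.

*Progress.* Suppose a free cycle exists. Apply Lemma 3.5 to the union $H$ of all free cycles, with $t=53$. Let $y$ be the resulting point, and let $s$ be a partner of $y$.

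By (∗) and Lemma 3.4(ii), every element of $Z(U\setminus N(s,3))$ is a sum of free cycles that avoid $y$. By the choice of $y$, these cycles are at distance greater than 53 from $y$. Lemma 3.4(i) places them in $Z(U\setminus N(s,52))$. This gives the equality in (1).

A free cycle through $y$ belongs to $Z(U)$, but by Lemma 3.4(ii) it does not belong to $Z(U\setminus N(s,3))$. This gives the strict inequality in (1). Thus Step 2 cannot end while a free cycle remains. ∎

### 3.4 Bounding the Contours

Regard $B$ and $P\setminus B$ as two colors. A *cluster* is the vertex set of a component of $K[B]$ or of $K[P\setminus B]$.

**Lemma 3.7** *Every cluster lies in $N(s,31)$ for some $s\in P$.*

*Proof.* By Lemma 3.4(ii), the image of the 1-skeleton of $K[Q]$ is at distance greater than 4 from every $\bar s$ with $s\in S$. By Lemma 3.6, this image is a forest. Put

$$Q'=P\setminus\bigcup_{s\in S}N(s,10).$$

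The points of $Q'$ and all their neighbors belong to $Q$.

We claim that if $x$ and $x'$ are joined by a monochromatic edge path $\pi$ in $Q'$, then $d(x,x')\le18$. Consecutive vertices of $\pi$ have depths of equal parity that differ by at most one. So all its vertices have the same depth $k$. Let $o$ be their root, and choose paths with $k$ edges in $K[Q]$ from $o$ to $x$ and from $o$ to $x'$.

The images of these two paths and of $\pi$ lie in one tree. Each image contains the median $w$ of $\bar o,\bar x,\bar x'$ in that tree. Let $c\in P$ be a partner of $w$. Each of the three paths has a vertex whose image is within 2 of $w$, and that vertex is equal or adjacent to $c$.

Applied to $\pi$, this shows that $c\in Q$ and that $c$ has depth at least $k-1$. The vertex found on the path from $o$ to $x$ therefore has depth at least $k-2$. It is at most two edges from $x$, so $d(c,x)\le9$. Likewise $d(c,x')\le9$, which proves the claim.

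Now let $M$ be a cluster. If $M\subseteq Q'$, its diameter is at most 18. Suppose $M$ met two of the disjoint balls $N(s,10)$ with $s\in S$. It would then contain a path between two distinct such balls whose interior vertices all lie in $Q'$. Their centers would be at distance at most $10+3+18+3+10=44$, contrary to Lemma 3.6.

In the remaining case $M$ meets exactly one ball $N(s,10)$. Every point of $M$ outside that ball is joined, within $M\cap Q'$, to a neighbor of the ball. It is therefore within $18+3+10=31$ of $s$. ∎

*Proof of Theorem 3.1.* The function $f$ vanishes on $B$ and is positive at all other vertices. So a contour at level zero is covered by the open stars of vertices in $B$. A contour at a positive level is covered by the open stars of vertices outside $B$.

Open stars of nonadjacent vertices are disjoint. Since a contour is connected, it is covered by the open stars of a single cluster. By Lemma 3.7, it lies in $K[N(s,34)]$ for some $s$. Its image under $h$ lies within $31+1+6=38<g/2$ of $\bar s$.

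Lemmas 2.2 and 3.3 now show that $\Phi_*$ is an isomorphism. Connected graphs are aspherical, so $h_*\Phi_*^{-1}$ is induced by a homotopy equivalence $\psi$ with $\psi\Phi\simeq h$. ∎

*Proof of Theorem 3.2.* The set $G'=h(X)$ is compact and connected. It contains every cycle of $G$, because $h$ is onto on $H_1$. Hence every simple path between points of $G'$ stays in $G'$. Thus $G'$ is a metric graph under $d_G$, and $\tau(G')\ge\tau(G)$.

Declare $p\sim h(x)$ whenever $d_X(p,x)\le\eta$. This makes $P$ a $\delta$-sample of $G'$. By Lemma 3.7, each cluster lies in a ball of radius $31\delta$.

A contour of $d_X(\cdot,B)$ at a level at most $\eta$ is covered by the closed $\eta$-balls centered in $B$. At a higher level it is covered by those centered in $P\setminus B$. For the PL function, the same holds at level zero and at positive levels, respectively.

Distinct clusters of one color are more than $3\delta>2\eta$ apart. So each contour lies within $\eta$ of a single cluster. Its diameter is at most $62\delta+2\eta\le63\delta$. Its image lies in a ball of radius $31\delta+\eta+\varepsilon\le32\delta<g/2$. Lemma 2.2 completes the proof. ∎

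## 4 Lower Bounds

We say that a PL function on a Rips complex of a sample of $G$ *fails* if its Reeb graph has fewer than $\beta$ independent loops. A nonempty base set *fails* if the shortest-path distance to it in the proximity graph fails.

**Theorem 4.1** *Fix $\varepsilon>0$. In each statement below, failure holds at every scale $r$ for which $\mathrm{Rips}_r(P)$ is connected.*

*(a) Every graph $G$ with $6\tau(G)<\varepsilon$ has an $\varepsilon$-sample $P$ on which every base set fails.*

*(b) For all integers $j\ge2$ and $k\ge3$, some planar graph with $\beta=jk$ and $\tau=g=k\varepsilon/2$ has an $\varepsilon$-sample $P$ on which every base set with fewer than $j$ points fails.*

*(c) For an absolute constant $c>0$, there are graphs with arbitrarily large $\beta$, with $\tau=\varepsilon/3$ and $g\ge c\,\varepsilon\log\beta$, that have an $\varepsilon$-sample $P$ on which every PL function fails.*

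These statements concern the Rips complex itself. They make no claim about its subdivisions or about other methods of reconstruction.

**The samples.** For a small $\eta\le\varepsilon$, stretch each arc of $G$ so that its length is rounded up to a multiple of $\eta$. Call the result $(G_\eta,d_0)$. Triangulate it by segments of length $\eta$, and let $P$ be the vertex set. Relate each point of $G$ to the vertices nearest to its stretched image. For distinct vertices, put

$$d(p,q)=\max\{d_0(p,q),\varepsilon\}.$$

Corresponding distances in $d_0$ and $d_G$ differ by an amount that tends to zero uniformly as $\eta\to0$. If no stretching is needed, they differ by at most $\eta$. Whenever they differ by at most $\varepsilon$, so do $d$ and $d_G$, and $(P,d)$ is an $\varepsilon$-sample.

For $r<\varepsilon$, the Rips complex has no edges. For $r\ge\varepsilon$, it equals $K=\mathrm{Rips}_r(P,d_0)$ and contains $G_\eta$.

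**Lemma 4.2** *Let $C$ be a cycle of $G_\eta$, and suppose $2D+\eta\le\varepsilon\le r$.*

*(i) A PL function $f$ fails if there is a value $t$ such that each vertex $v$ of $C$ has vertices $v^-,v^+$ within $d_0$-distance $D$ with $f(v^-)\le t\le f(v^+)$.*

*(ii) A base set $B$ fails if $F=d_0(\cdot,B)$ varies by at most $D$ on $C$.*

*Proof.* (i) The vertices on a shortest path in $G_\eta$ between the ends of an edge of $K$ span a simplex. So $H_1(G_\eta)\to H_1(K)$ is onto. By Lemma 2.2, $H_1(G_\eta)\to H_1(R)$ is onto as well.

Choose $x_v$ on the segment $v^-v^+$ with $f(x_v)=t$. For consecutive vertices $u,v$ of $C$, the points $u,u^\pm,v,v^\pm$ span a simplex, on which $f$ is affine. Straight-line homotopies in these simplices move $C$ to the polygon through the points $x_v$, which lies in $f^{-1}(t)$. So the surjection onto $H_1(R)$ kills the nonzero class $[C]$.

(ii) The distance from $p$ to $q$ in the proximity graph is $\kappa(d_0(p,q))$, where

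$$\kappa(x)=\min\Big\{\sum_i\max(x_i,\varepsilon)\ :\ x_i\in\eta\mathbb Z\cap(0,r],\ \sum_ix_i\ge x\Big\}.$$

Indeed, every edge path from $p$ to $q$ gives an admissible sequence. Conversely, an admissible sequence can be trimmed to have sum $d_0(p,q)$ without increasing its cost, and then followed along a shortest path.

The function $\kappa$ is nondecreasing, so the distance to $B$ is $f=\kappa\circ F$ on vertices. Let $a$ be the least value of $F$ at a vertex of $C$. From a vertex $v$ of $C$, walk toward $B$ until reaching a vertex $v^-$ with $F(v^-)=a$. This walk has length at most $D$. Apply (i) with $v^+=v$ and $t=\kappa(a)$. ∎

The next three examples prove the three parts of Theorem 4.1.

**Example 1: An arbitrary graph.** Since $\tau(G_\eta)\to\tau(G)$, we may take $\eta$ so small that $P$ is an $\varepsilon$-sample and $\tau'=\tau(G_\eta)$ satisfies $6\tau'+\eta\le\varepsilon$. Given $B$, it suffices by Lemma 4.2(ii) to find a cycle on which the 1-Lipschitz function $F$ varies by at most $3\tau'$.

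Let $H$ be a connected leafless subgraph attaining $\tau'$. If $H$ is a cycle, we are done. Otherwise it has $n$ nodes and $m\ge3n/2$ arcs. Choose $\theta$ uniformly in $[0,3\tau')$. The image of an arc under $F$ meets $\theta+3\tau'\mathbb Z$ with probability at most $1/3$. So for some $\theta$, at least $2m/3\ge n$ arcs avoid these levels. These arcs contain a cycle, and on it $F$ stays between two consecutive levels. This proves (a). ∎

**Example 2: Wheels.** A chain of short arcs at nearly constant height is what produces large contours in [4]. Here we close such a chain into a cycle. Take $j$ wheels with a common hub. Each has $k$ spokes of length $k\varepsilon/2$ and $k$ rim arcs of length $\varepsilon/2$. This graph is planar and has $\beta=jk$. A leafless subgraph either contains a spoke or is a union of rims. Hence $\tau=g=k\varepsilon/2$.

Take $\eta=\varepsilon/4$. If $|B|<j$, some wheel contains no base point other than possibly the hub. All paths from $B$ to its rim pass through the hub, so $F$ varies by $\varepsilon/4$ on that rim. Lemma 4.2(ii) proves (b). ∎

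For $k>212$, Theorem 3.1 recovers all loops from this same sample.

**Example 3: Expanders.** We use the graphs of Lubotzky, Phillips and Sarnak [13]. For infinitely many primes $q$, they give a connected 14-regular graph on $n=q(q^2-1)$ vertices. Its second adjacency eigenvalue is at most $2\sqrt{13}$, and its girth is at least $4\log_{13}q-\log_{13}4$. Give every edge length $\eta=\varepsilon/3$. Then $\beta=6n+1$, $\tau=\eta$ and $g\ge c\,\varepsilon\log\beta$.

Given $f$, sort the vertices by value and split them into equal halves. Choose $t$ with $f\le t$ on the lower half and $f\ge t$ on the upper half. The Rayleigh quotient of the $\pm1$ vector of this partition shows that at least $(14-2\sqrt{13})n/4>n$ edges join the halves.

These edges contain a cycle, and each vertex of that cycle has a neighbor in the opposite half. Lemma 4.2(i) with $D=\eta$ proves (c). ∎
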